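# Sharp Rates for Federated Averaging (Local SGD) Under Heterogeneity and Third-Order Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Averaging (FedAvg), or Local SGD, is the standard method for training a model across clients that communicate rarely. Glasgow, Yuan and Ma determined its convex rate for identical clients under second-order smoothness. Later work has narrowed the gap for clients with similar Hessians, but has not closed it, and no matching lower bound is known under third-order smoothness. We determine the worst-case rate up to an absolute constant, jointly in second- and third-order smoothness, first- and second-order heterogeneity, noise, initial distance, and the numbers of clients, rounds and local steps. The lower bound uses one instance of dimension at most four. It covers every round-dependent step size up to $4/H$, where $H$ is the smoothness constant, and every weighted average of the iterates. We also prove that a server learning rate cannot make the final iterate beat the better of the FedAvg and minibatch SGD rates, which answers a question of Glasgow et al. The main tool is a *transverse* iterate bias, in which disagreement between clients in one direction displaces their mean in another.

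## 1 Introduction

In federated learning, $M$ clients jointly minimize
$$F(x)=\frac1M\sum_{m=1}^M F_m(x),\qquad F_m(x)=\mathbb E_{\xi\sim\mathcal D_m}f(x;\xi),$$
and client $m$ can sample only from $\mathcal D_m$. FedAvg (McMahan et al., 2017) alternates $K$ local SGD steps with an averaging step, for $R$ rounds.

> **Algorithm 1 (FedAvg).** For $r=0,\dots,R-1$:
> 1. Each client sets $x_m^{(r,0)}=x^{(r,0)}$.
> 2. For $k=0,\dots,K-1$, it draws a fresh $\xi\sim\mathcal D_m$ and sets $x_m^{(r,k+1)}=x_m^{(r,k)}-\eta_r\nabla f(x_m^{(r,k)};\xi)$.
> 3. The server sets $x^{(r+1,0)}=\bar x^{(r,K)}$, where $\bar x^{(r,k)}=\frac1M\sum_m x_m^{(r,k)}$.

The main theorem of Glasgow, Yuan and Ma (2022) is a lower bound for this algorithm. It is sharp when the clients are identical and only the smoothness $H$ is controlled. Its strongest successor, due to Patel et al. (2026), also tracks the dissimilarity $\tau$ of the client Hessians. Three issues remain.

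First, both lower bounds have a term $\zeta^2/H$ in the gradient heterogeneity $\zeta$ where the best upper bound has $\zeta D/\sqrt R$, with $D$ the initial distance to the optimum. This gap lies in the regime $\zeta\ll HD/\sqrt R$, where FedAvg can beat minibatch SGD. Second, a $Q$-Lipschitz Hessian is known to help FedAvg, but no lower bound matches the resulting guarantees. Third, Glasgow et al. left open whether a server learning rate can improve on both FedAvg and minibatch SGD. We therefore ask:

*What is the worst-case error of FedAvg when all of these parameters are taken into account?*

We show that it is $\Theta(\mathcal R)$, where $s=\sigma/\sqrt K+\zeta$, $\sigma$ is the noise level, and
$$\mathcal R=\min\Big\{HD^2,\ \frac{HD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\mathcal E_{\rm curv}+\mathcal E_{\rm het}\Big\},\tag{1}$$
$$\mathcal E_{\rm curv}=\min\Big\{\frac{sD}{\sqrt R},\ \Big(\frac{\min\{H,QD\}\,s^2D^4}{R^2}\Big)^{1/3}\Big\},$$
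$$\mathcal E_{\rm het}=\min\Big\{\frac{\tau D^2+\sqrt{\tau\zeta D^3}}{\sqrt R},\ \frac{HD^2}{R}+\Big(\frac{H\zeta^2D^4}{R^2}\Big)^{1/3}\Big\}.$$

Theorem 3.1 is the lower bound and Theorem 4.1 is the upper bound. Theorem 3.2 treats the server learning rate. Table 1 shows two special cases. For heterogeneous clients with finite $Q$, we improve the known upper bound as well.

**Table 1. Rates of FedAvg.** The terms $\frac{HD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}$, the cap $HD^2$, and logarithms in earlier work are omitted. Here $Z=(H\zeta^2D^4/R^2)^{1/3}$.

| | Heterogeneous, $\sigma=0$, $Q=\infty$ | Homogeneous, $Q\le H/D$ |
|---|---|---|
| Previous upper bound | $\min\{\frac{\tau D^2+\zeta D}{\sqrt R},\frac{HD^2}{R}+Z\}$ (Patel et al., 2026; Koloskova et al., 2020) | $\min\{\frac{\sigma D}{\sqrt{KR}},(\frac{Q\sigma^2D^5}{KR^2})^{1/3}\}$ (Woodworth et al., 2020a; Yuan and Ma, 2020) |
| **Our lower bound** | $\min\{\frac{\tau D^2}{\sqrt R},\frac{HD^2}{R}\}+\min\{\frac{\zeta D}{\sqrt R},Z\}$ | $\min\{\frac{\sigma D}{\sqrt{KR}},(\frac{Q\sigma^2D^5}{KR^2})^{1/3}\}$ |
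| Previous lower bound | $\min\{\frac{\tau D^2}{\sqrt R},\frac{HD^2}{R}\}+\min\{\frac{\zeta^2}{H},Z\}$ (Patel et al., 2026) | $\min\{\frac{\sigma D}{\sqrt{KR}},\frac{HD^2}{R^2},\frac{\sqrt{Q\sigma}D^2}{K^{1/4}R^2}\}$ (Woodworth et al., 2021) |

The new lower bounds come from one effect:

*Clients that disagree slightly in one direction can hold their average at distance $\Omega(D)$ from the optimum in another.*

### 1.1 Related Work

**FedAvg analysis.** Convex upper bounds were developed by Stich (2019), Khaled et al. (2020), Woodworth et al. (2020a,b) and Koloskova et al. (2020). Glasgow et al. (2022) sharpened the lower bounds of Woodworth et al. (2020a,b) using the *iterate bias*, the difference between the mean SGD iterate and the gradient descent iterate. Patel et al. (2024) settled the case in which only $\zeta$ restricts heterogeneity. Patel et al. (2025, 2026) brought in $\tau$. The term $\min\{\tau D^2/\sqrt R,HD^2/R\}$ is due to the latter paper, as is the fact that the $\zeta$ term of Glasgow et al. persists at $\tau=0$. Tovmasyan et al. (2026) give sharp rates under Hessian similarity for a different algorithm, SCAFFOLD.

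**Third-order smoothness.** Yuan and Ma (2020) proved the homogeneous upper bound in Table 1, and Glasgow et al. proved bounds on the gradient norm. Patel et al. (2024) treated heterogeneous convex problems, and Patel et al. (2025) strongly convex ones. The lower bound of Woodworth et al. (2021) applies to general algorithms and is correspondingly smaller.

**Server learning rates.** Karimireddy et al. (2020) and Khaled et al. (2025) prove upper bounds for this extension. Patel et al. (2024) prove a lower bound of order $HD^2/R$ when $\tau$ is unrestricted. Theorem 3.2 covers every $\tau$, including identical clients.

**Connection to implicit bias.** Noise in a curved direction is known to move SGD along a flat direction towards lower curvature (Blanc et al., 2020; Gu et al., 2023, for Local SGD). Mangold et al. (2025) expand the stationary bias of strongly convex FedAvg into a noise part and a heterogeneity part. Our first construction turns this drift into a non-asymptotic lower bound on a globally convex function.

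### 1.2 Organization and Notation

Section 2 gives the assumptions and the two constructions. Sections 3 and 4 state the lower and upper bounds. The proofs are in Appendices A–C.

Norms are Euclidean or operator norms, and $\operatorname{avg}_m=\frac1M\sum_m$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a round with step size $\eta$, we write
$$t=\eta K,\qquad P(\lambda)=1-(1-\eta\lambda)^K.$$
An *output* $\hat x$ is a convex combination, with deterministic weights, of the points $\bar x^{(r,k)}$ for $0\le r<R$ and $0\le k\le K$. The final iterate is one example.

## 2 Setup and Technical Overview: Intuition From Transverse Iterate Bias

Fix $H,D>0$, $\sigma,\zeta,\tau\ge0$ and $Q\in[0,\infty]$.

**Assumption 1.** Each $F_m$ is $C^2$ with $0\preceq\nabla^2F_m\preceq HI$. Samples are independent, and stochastic gradients are unbiased with variance at most $\sigma^2$. The function $F$ has a minimizer $x^\star$ with $\|x^{(0,0)}-x^\star\|\le D$.

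**Assumption 2 (heterogeneity).** We have $\operatorname{avg}_m\|\nabla F_m(x^\star)\|^2\le\zeta^2$, and $\operatorname{avg}_m\|\nabla^2F_m(x)-\nabla^2F(x)\|^2\le\tau^2$ for all $x$.

**Assumption 3 (third-order smoothness; void if $Q=\infty$).** Each $\nabla^2F_m$ is $Q$-Lipschitz, and $\mathbb E_{\xi\sim\mathcal D_m}\|\nabla f(x;\xi)-\nabla F_m(x)\|^4\le\sigma^4$ for all $x$.

The rest of this section is intuition. The formal statements are in Appendix A.

### 2.1 The Bias Under Identical Hessians

In one round, noise and heterogeneity can spread the clients over a distance of about $ts$ along a coordinate $u$. Suppose the curvature in $u$ changes at rate $Q$ along a second coordinate $v$. The spread then adds about $Qt^2s^2$ to the average gradient in $v$.

Give $v$ curvature $\mu$ and start it at distance of order $D$ from the optimum. If $t\ll1/(\mu R)$, the algorithm has no time to move $v$. For larger $t$, the extra gradient cancels the restoring force $\mu D$ provided $Qs^2/(\mu R)^2\gtrsim\mu D$. The largest such $\mu$ gives error $\mu D^2\approx(Qs^2D^5/R^2)^{1/3}$.

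The obvious coupling $Qu^2v$ is not convex. We use a smoothed cone, which on the half-plane $v\le0$ equals
$$\Phi(u,v)=\frac\mu2v^2+\lambda L\Big(\sqrt{u^2+(L-v)^2}+v\Big).\tag{2}$$
Its curvature in $u$ is about $\lambda$, while the third derivatives are only $O(\lambda/L)$. For suitable $\lambda$, $L$ and a threshold $a$, it satisfies
$$\partial_v\Phi(u,v)\ge2\mu v+\mu D\,\mathbf 1\{|u|\ge a\}\qquad(v\le0).\tag{3}$$
This inequality is linear in $v$, so it survives both expectation and averaging over clients (Lemma A.2).

### 2.2 The Bias Under Mismatched Hessians

Quadratic clients produce a similar drift if the sign of the $uv$ coupling varies with the client. Each client moves about $t\zeta$ in its own $u$-direction. With couplings of size $\tau$, all clients then feel a force of about $\tau t\zeta$ in the same $v$-direction. Balancing as above gives $\sqrt{\tau\zeta D^3/R}$.

The construction builds on the misaligned quadratics of Patel et al. (2024). Lemma A.3 solves its dynamics exactly and yields all of $\mathcal E_{\rm het}$.

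## 3 Lower Bound Results

**Theorem 3.1 (Lower bound for FedAvg).** For all $K,M\ge2$, $R\ge1$ and all $H,Q,\sigma,\zeta,\tau,D$, there is an instance of dimension at most four, satisfying Assumptions 1–3, on which
$$\mathbb EF(\hat x)-F(x^\star)\ge c\,\mathcal R$$
in both of the following situations:

(a) $\eta_0,\dots,\eta_{R-1}\in[0,4/H]$ is any deterministic schedule and $\hat x$ is any output;

(b) the step size is any constant $\eta>4/H$ and $\hat x$ is any one of the points $\bar x^{(r,k)}$.

Each sampled loss in the instance is $C^\infty$, convex and $H$-smooth, with $Q$-Lipschitz Hessian. If $\zeta=\tau=0$, the clients have the same distribution.

FedAvg with server learning rate $\beta$ replaces step 3 of Algorithm 1 by
$$x^{(r+1,0)}=x^{(r,0)}+\beta\big(\bar x^{(r,K)}-x^{(r,0)}\big).$$
At $\beta=1$ it is FedAvg. As $\eta\to0$ with $\beta\eta$ fixed it becomes minibatch SGD, whose rate is $HD^2/R+\sigma D/\sqrt{MKR}$.

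**Theorem 3.2 (Lower bound with a server learning rate).** For the same range of parameters, there is an instance of dimension $O(\log K)$, satisfying Assumptions 1–3, such that for all $\eta,\beta>0$ and all $0\le r\le R$,
$$\mathbb EF(x^{(r,0)})-F(x^\star)\ge c\min\Big\{\mathcal R,\ \frac{HD^2}{R}+\frac{\sigma D}{\sqrt{MKR}}\Big\}.$$
The instance is homogeneous if $\zeta=\tau=0$.

### 3.1 Interpretation of Theorem 3.1

The first two summands in (1) are the usual optimization and statistical errors. The term $\mathcal E_{\rm curv}$ vanishes for quadratics, and $\mathcal E_{\rm het}$ vanishes for identical Hessians. The two effects add, with no further interaction term. The cap is needed because the initial point has error at most $HD^2/2$.

**Without third-order smoothness.** For $Q=\infty$,
$$\mathcal E_{\rm curv}+\mathcal E_{\rm het}=\Theta\Big(\min\Big\{\frac{\tau D^2}{\sqrt R},\frac{HD^2}R\Big\}+\min\Big\{\frac{sD}{\sqrt R},\Big(\frac{Hs^2D^4}{R^2}\Big)^{1/3}\Big\}\Big).$$
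Indeed, $\mathcal E_{\rm het}$ is at least the first minimum. If $s\ge HD/\sqrt R$, it is at most $2\mathcal E_{\rm curv}$. Otherwise it is at most twice the first minimum plus $\mathcal E_{\rm curv}$.

Subject to the cap, this contains the lower bounds of Glasgow et al. (2022) and Patel et al. (2026). For $\zeta<HD/\sqrt R$ it raises their $\zeta$ term by the unbounded factor $HD/(\zeta\sqrt R)$. For example, take $H=D=1$, $\sigma=\tau=0$, $\zeta=1/R$ and $K\ge R$. The earlier lower bounds give $R^{-2}$, and the true rate is $R^{-3/2}$.

**With third-order smoothness.** A Lipschitz Hessian acts only by replacing $H$ with $\min\{H,QD\}$ in $\mathcal E_{\rm curv}$. In particular, the exponents in the bound of Yuan and Ma (2020) cannot be improved.

**Comparison with minibatch SGD.** Suppose $K\gg1$ and the statistical term is negligible. Then $\mathcal R\ll HD^2/R$ exactly when
$$\tau\ll\frac H{\sqrt R},\qquad \tau\zeta\ll\frac{H^2D}R,\qquad\text{and}\qquad \min\{H,QD\}\,s^2\ll\frac{H^3D^2}R .$$

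### 3.2 Constructing the Lower Bound from Transverse Bias

For a target error $\varepsilon$, take $\mu=\varepsilon/D^2$ and start at $v=-D/2$. Every round is of one of two kinds. A *short* round shrinks $-\mathbb Ev$ by a fraction $O(1/R)$ at most. In a *long* round, the bias prevents $-\mathbb Ev$ from being driven below a fixed multiple of $D$. So every iterate has $\mathbb Ev\le-cD$, whatever the order of the rounds. All these displacements have the same sign, so averaging cannot cancel them.

A server learning rate above one can overshoot, which breaks this argument. We handle that case by adding dilated copies of $\Phi$, started at their optima. The original coordinates use up the distance budget, and the noise needed by the copies is geometrically summable. Whenever the original overshoots, one of the copies does not, and that copy is displaced within a single round.

## 4 Upper Bounds for FedAvg

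**Theorem 4.1 (Upper bound for FedAvg).** Under Assumptions 1–3, run FedAvg with the constant step size
$$\eta=\frac{D^2}{8KR\,\mathcal R}\le\frac1{8H}.$$
There is an output, with weights depending only on the parameters, such that $\mathbb EF(\hat x)-F(x^\star)\le C\,\mathcal R$.

For $Q=\infty$ this recovers bounds of Koloskova et al. (2020) and Patel et al. (2026). For finite $Q$, the closest result is Theorem 3 of Patel et al. (2024). That result has logarithmic factors, needs gradient heterogeneity to be bounded along the iterates, and contains an additional term $(\tau\sigma D^3)^{1/2}K^{-1/4}R^{-1/2}$. Theorem 4.1 removes all three under our assumptions.

**Corollary 4.2.** Let $K,M\ge2$, and optimize over the schedules and outputs of Theorem 3.1(a).

(a) Under Assumptions 1–3, the worst-case error of FedAvg is $\Theta(\mathcal R)$.

(b) Under Assumption 1 and the uniform condition $\sup_x\operatorname{avg}_m\|\nabla F_m(x)-\nabla F(x)\|^2\le\zeta^2$, it is $\Theta(\mathcal R)$ evaluated at $\tau=0$ and $Q=\infty$.

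Glasgow et al. compared upper and lower bounds stated under different notions of heterogeneity. In each part of the corollary, both bounds use the same notion.

## 5 Conclusion

Formula (1) gives the convex rate of FedAvg in all nine parameters, and a server learning rate does not take the server iterates below the better of this rate and that of minibatch SGD. The lower bounds do not cover adaptive step sizes, schedules that vary within a round, or server momentum. The upper bound is for an averaged output, and we leave open whether the final iterate attains it.

## References

- G. Blanc, N. Gupta, G. Valiant, P. Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT.
- M. Glasgow, H. Yuan, T. Ma (2022). Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS. arXiv:2111.03741.
- X. Gu, K. Lyu, L. Huang, S. Arora (2023). Why (and when) does Local SGD generalize better than SGD? ICLR.
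- S. P. Karimireddy et al. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. ICML.
- A. Khaled, K. Mishchenko, P. Richtárik (2020). Tighter theory for Local SGD on identical and heterogeneous data. AISTATS.
- A. Khaled et al. (2025). Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439.
- A. Koloskova et al. (2020). A unified theory of decentralized SGD with changing topology and local updates. ICML.
- P. Mangold et al. (2025). Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation. AISTATS.
- H. B. McMahan et al. (2017). Communication-efficient learning of deep networks from decentralized data. AISTATS.
- K. K. Patel et al. (2024). The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. COLT. arXiv:2405.11667.
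- K. K. Patel, A. Zindari, S. U. Stich, L. Wang (2025). Revisiting consensus error: A fine-grained analysis of Local SGD under second-order data heterogeneity. NeurIPS.
- K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, L. Wang (2026). What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731.
- S. U. Stich (2019). Local SGD converges fast and communicates little. ICLR.
- Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, S. U. Stich (2026). SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663.
- B. Woodworth et al. (2020a). Is Local SGD better than minibatch SGD? ICML.
- B. Woodworth, K. K. Patel, N. Srebro (2020b). Minibatch vs Local SGD for heterogeneous distributed learning. NeurIPS.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT.
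- H. Yuan, T. Ma (2020). Federated accelerated stochastic gradient descent. NeurIPS.

## Appendix A. Formal Statements and Proofs on Transverse Bias

We study a single round with step size $\eta$ and $K,M\ge2$, and drop the round index. Each instance has a distinguished coordinate $v$, and we write $n_k=-\mathbb E\bar v^{k}$.

### A.1 The Smoothed Cone

Fix a $C^\infty$ probability density $\omega$ supported in $[1/2,1]$. On $\mathbb R^2$ define
$$N(y)=\int\max\{\|y\|,r\}\,\omega(r)\,dr.$$
This function is convex and $C^\infty$. It is constant near $0$ and equals $\|y\|$ for $\|y\|\ge1$. Its second and third derivatives are therefore bounded by an absolute constant $C_0\ge1$.

Given $\mu,a>0$, put
$$L=\max\{a,D\},\qquad\lambda=\frac{10\mu DL}{a^2},\qquad\Phi(u,v)=\frac\mu2v^2+\lambda L^2\Big[N\Big(\frac uL,\frac vL-1\Big)+\frac vL\Big].$$

**Lemma A.1.** The function $\Phi$ is convex and even in $u$, and
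$$\Phi(u,v)-\Phi(0,0)\ge\frac\mu2v^2,\qquad\|\nabla^2\Phi\|\le\mu+C_0\lambda,\qquad\|\nabla^3\Phi\|\le\frac{10C_0\mu D}{a^2}.$$
For $v\le0$, we have $\partial_u\Phi=\ell(u,v)\,u$ with $0\le\ell\le\lambda$, we have $\partial_v\Phi\ge\mu v$, and (3) holds.

*Proof.* For $v\le0$ the argument of $N$ has norm at least one, so (2) holds and
$$\partial_u\Phi=\frac{\lambda L\,u}{\sqrt{u^2+(L-v)^2}},\qquad\partial_v\Phi=\mu v+\lambda L\Big[1-\Big(1+\frac{u^2}{(L-v)^2}\Big)^{-1/2}\Big].$$
The convex function $\Phi-\mu v^2/2$ has zero gradient at the origin, which gives the first inequality. The derivative bounds follow by scaling. Only (3) remains.

By concavity, $1-(1+z)^{-1/2}\ge2z/5$ on $[0,1/4]$. If $-D\le v\le0$ and $|u|\ge a$, then $u^2/(L-v)^2\ge a^2/(4L^2)$, and so
$$\partial_v\Phi\ge\mu v+\frac{\lambda a^2}{10L}=\mu v+\mu D\ge2\mu v+\mu D.$$
If $v<-D$, then $\partial_v\Phi\ge\mu v\ge2\mu v+\mu D$. If $|u|<a$, use $\partial_v\Phi\ge\mu v\ge2\mu v$. ∎

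Given $s_1,t_0>0$, set $a=t_0s_1/8$. The *cone instance* has two versions.

- **Noisy.** Every client has $f=\Phi+s_1\sqrt K\,\xi u$, with $\xi$ uniform on $\{\pm1\}$.
- **Heterogeneous.** Gradients are exact and $F_m=\Phi-\varsigma_ms_1u$. The signs $\varsigma_m=\pm1$ occur equally often, and one client has $\varsigma_m=0$ if $M$ is odd.

In both versions $F=\Phi$ and all clients have the same Hessian. Put $n_*=D/192$.

**Lemma A.2.** Suppose $\lambda t_0,\mu t_0\le1/2$ and $\eta\lambda,\eta\mu\le1/8$. Start the round from a bounded, possibly random point with $v^0\le0$. In the heterogeneous version, assume also $u^0=0$. Then for $0\le k\le K$:

(a) $v_m^k\le(1-\eta\mu)^kv^0\le0$, and $\bar u^k=0$ in the heterogeneous version.

(b) $n_k\ge(1-2\eta\mu)^kn_0$.

(c) If $t>t_0$, then $n_k\ge\frac12\min\{n_0,n_*\}$ and
$$n_K\ge\big(1-P(2\mu)\big)n_0+P(2\mu)\,n_*.$$

*Proof.* Part (a) follows by induction from $\partial_v\Phi\ge\mu v$, and from the evenness of $\Phi$ in $u$. Inequality (3) then gives
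$$n_{k+1}\ge(1-2\eta\mu)n_k+\eta\mu D\operatorname{avg}_m\Pr(|u_m^k|\ge a),\tag{4}$$
which proves (b).

For (c), let $j=\lceil t_0/(4\eta)\rceil$. Then
$$1\le j\le\lceil K/4\rceil\le K/2,\qquad\eta j\ge t_0/4,\qquad\eta\lambda j\le1/4,\qquad\eta\mu j\le1/4.$$
We claim that the average probability in (4) is at least $1/48$ whenever $k\ge j$.

*Heterogeneous version.* If $\varsigma_m\ne0$, then $\varsigma_mu_m^{i+1}=\alpha_i\varsigma_mu_m^i+\eta s_1$ with $\alpha_i\in[1-\eta\lambda,1]$. Hence
$$\varsigma_mu_m^k\ge\eta s_1\sum_{i<j}(1-\eta\lambda)^i\ge\tfrac34\eta js_1\ge a.$$
At least two thirds of the clients have $\varsigma_m\ne0$.

*Noisy version.* Fix a client and let $\nu=\eta s_1\sqrt K$. Then $u^{i+1}=\alpha_iu^i-\nu\xi^i$, where $\alpha_i\in[1-\eta\lambda,1]$ is determined by the past. Condition on the history up to step $k-j$ and let $w=(u^{k-j})^2+j\nu^2$. For $i\ge k-j$,
$$(1-\eta\lambda)^2\,\mathbb E(u^i)^2+\nu^2\le\mathbb E(u^{i+1})^2\le\mathbb E(u^i)^2+\nu^2,$$
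$$\mathbb E(u^{i+1})^4\le\mathbb E(u^i)^4+6\nu^2\,\mathbb E(u^i)^2+\nu^4.$$
Iterating $j$ times gives $\mathbb E(u^k)^2\ge(1-\eta\lambda)^{2j}w\ge w/2$ and $\mathbb E(u^k)^4\le3w^2$. The Paley–Zygmund inequality yields
$$\Pr\big((u^k)^2\ge w/4\big)\ge\frac14\cdot\frac{(w/2)^2}{3w^2}=\frac1{48}.$$
Since $w\ge(\eta j)\,t\,s_1^2\ge t_0^2s_1^2/4$, we have $w/4\ge a^2$. This proves the claim.

For $k\ge j$, (4) now gives
$$n_{k+1}\ge(1-2\eta\mu)n_k+2\eta\mu\cdot2n_*.$$
For $k\le j$, part (b) gives $n_k\ge n_0/2$. Together these prove the first assertion of (c).

Finally, write $P=P(2\mu)$. Since $K-j\ge K/2$, unrolling the recursion gives
$$n_K\ge(1-P)n_0+2n_*\big(1-\sqrt{1-P}\big)\ge(1-P)n_0+Pn_*.\qquad∎$$

### A.2 The Misaligned Quadratics

Let $e_m=(\cos\frac{2\pi m}M,\sin\frac{2\pi m}M)$, so that $\sum_me_m=0$. Given $\mu,\theta>0$, put $\lambda=\mu/\theta^2$ and $\kappa=\lambda+\mu$. The *quadratic instance* has exact gradients and
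$$F_m(u,v)=\frac\lambda2\|u+\theta ve_m\|^2-\zeta\langle e_m,u\rangle,\qquad(u,v)\in\mathbb R^2\times\mathbb R.$$
Its average is $F=\frac\lambda2\|u\|^2+\frac\mu2v^2$, minimized at $0$. Moreover
$$0\preceq\nabla^2F_m\preceq\kappa I,\qquad\|\nabla F_m(0)\|=\zeta,\qquad\|\nabla^2F_m-\nabla^2F\|=\mu/\theta.$$

**Lemma A.3.** Suppose $0<\eta\kappa\le1$ and the round starts at $(0,-n_0)$. For $1\le k\le K$ we have $\bar u^k=0$ and
$$n_k=(1-p_k)n_0+p_k\tilde n_k,$$
where $p_k$ and $\tilde n_k$ do not depend on $n_0$, and
$$p_k=\frac\mu\kappa\big(1-(1-\eta\kappa)^k\big)\le\min\{\theta^2,\mu\eta k\},\qquad\tilde n_k\ge\frac{\zeta\eta(k-1)}{2\theta}.$$

*Proof.* By induction, client $m$ is at $(U_ke_m,-n_k)$, with $U_k$ independent of $m$. With $w_k=U_k-\theta n_k$, the updates read
$$U_{k+1}=U_k-\eta(\lambda w_k-\zeta),\qquad n_{k+1}=n_k+\eta\lambda\theta w_k.$$
Thus $w_{k+1}=(1-\eta\kappa)w_k+\eta\zeta$. Let $S_k=\eta\sum_{i<k}(1-\eta\kappa)^i$. Then $w_k=-\theta n_0(1-\eta\kappa)^k+\zeta S_k$, and summing gives
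$$n_k=(1-\mu S_k)n_0+\frac{\mu\zeta\eta}\theta\sum_{i<k}S_i.$$
Here $\mu S_k=p_k$. The sequence $S_i$ is concave with $S_0=0$, so $S_i\ge(i/k)S_k$ and $\sum_{i<k}S_i\ge(k-1)S_k/2$. ∎

## Appendix B. Proof of Theorems 3.1 and 3.2: Lower Bounds

We combine instances by placing them on disjoint coordinates. Their dynamics decouple and their nonnegative errors add. The use of extra quadratic coordinates to exclude step sizes follows Woodworth et al. (2020a) and Glasgow et al. (2022).

### B.1 The Statistical Term

This term is classical. We include a proof because we need one instance that works for all step sizes.

**Lemma B.1.** There is a homogeneous one-dimensional quadratic instance, started at distance $D/2$, on which every output has expected error at least $\frac1{16}\min\{HD^2,\sigma D/\sqrt{MKR}\}$ under any deterministic schedule. The same holds for every server iterate under any server learning rate.

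*Proof.* Assume $\sigma>0$. Take $\mu=\min\{H,\sigma/(D\sqrt{MKR})\}$ and $f=\mu v^2/2+\sigma\xi v$ with uniform signs $\xi$. Start at $v_0=D/2$.

The point in question has the form $\hat v=\alpha v_0+\sum_{i=1}^{MKR}c_i\sigma\xi_i$ with deterministic coefficients. If every $\sigma\xi_i$ were replaced by $-\mu v_0$, no iterate would move. Hence $\alpha-\mu\sum_ic_i=1$. By Cauchy–Schwarz,
$$\mathbb E\hat v^2=\frac{\alpha^2D^2}4+\sigma^2\sum_ic_i^2\ge\frac{\alpha^2D^2}4+(1-\alpha)^2D^2\ge\frac{D^2}8.$$
Multiplying by $\mu/2$ finishes the proof. ∎

### B.2 Choice of the Instance

Let $T$ be the largest of the four summands in (1). If $T$ is the statistical term, we use Lemma B.1. Otherwise, for a sufficiently small absolute constant $c_0\le1/32$, set
$$\varepsilon=c_0\min\{HD^2,T\}\ge\frac{c_0\mathcal R}4,\qquad\mu=\frac\varepsilon{D^2}\le\frac H{32},\qquad t_0=\frac1{32\mu R}.$$

We choose an instance with $F-F(x^\star)\ge\mu v^2/2$, started at $v=-D/2$ and $u=0$. We show that every round with $\eta\le4/H$ and $n_0\ge0$ is of one of two types.

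- **Short:** $n_k\ge(1-\frac1{8R})n_0$ for all $k$.
- **Long:** $n_k\ge\frac12\min\{n_0,n_*\}$ for all $k$, and $n_K\ge\min\{n_0,n_*\}$.

The type depends only on $\eta$, and a round with $\eta=0$ is short.

**Case 1: $T=HD^2/(KR)$.** Give all clients $\mu v^2/2$ with exact gradients. Since $\mu t\le4c_0/R\le1/(8R)$, every round is short.

**Case 2: $T=\mathcal E_{\rm curv}$.** Let $s_1=\frac12\max\{\sigma/\sqrt K,\zeta\}\ge s/4$. Use the noisy cone instance if $\sigma/\sqrt K\ge\zeta$, and the heterogeneous one otherwise. Its noise is at most $\sigma/2$ and its gradient heterogeneity is at most $\zeta/2$.

We have $a=s_1D^2/(256\varepsilon R)$ and $\lambda\le10\varepsilon/a^2+10\mu D/a$. From $\varepsilon\le c_0\mathcal E_{\rm curv}$ and $\mu\le c_0H$ we obtain
$$\frac\varepsilon{a^2}\le C\frac{\varepsilon^3R^2}{s^2D^4}\le Cc_0^3\min\{H,QD\},\qquad\frac{\mu D}a=\sqrt{\mu\cdot\frac\varepsilon{a^2}}\le Cc_0^2H,$$
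$$\frac{\varepsilon t_0}{a^2}\le C\frac{\varepsilon^2R}{s^2D^2}\le Cc_0^2,\qquad\frac{\mu Dt_0}a=\frac{8\varepsilon}{s_1D}\le32c_0.$$
The constants $C$ do not depend on $c_0$. For small $c_0$, therefore,
$$\mu+C_0\lambda\le\frac H{32},\qquad\frac{10C_0\mu D}{a^2}\le Q,\qquad\lambda t_0\le\frac12.$$
By Lemma A.1, Assumptions 1–3 hold, and Lemma A.2 applies for all $\eta\le4/H$. A round with $t\le t_0$ is short by part (b), since $2\mu t_0=1/(16R)$. A round with $t>t_0$ is long by part (c).

**Case 3: $T=\mathcal E_{\rm het}$.** Here $\tau>0$. Use the quadratic instance with
$$\theta=\max\{\sqrt{8\mu/H},\ \mu/\tau\}.$$
Then $\kappa\le H/4$ and $\mu/\theta\le\tau$, so Assumptions 1–3 hold.

The first branch of $\mathcal E_{\rm het}$ gives $\varepsilon\le2c_0\max\{\tau D^2/\sqrt R,\sqrt{\tau\zeta D^3/R}\}$. The second gives $\varepsilon\le2c_0\max\{HD^2/R,(H\zeta^2D^4/R^2)^{1/3}\}$. These imply, respectively,
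$$\frac\mu\tau\le\max\Big\{\frac{2c_0}{\sqrt R},\ 4c_0^2\frac{\zeta D}{\varepsilon R}\Big\},\qquad\frac\mu H\le\max\Big\{\frac{2c_0}R,\ 8c_0^3\Big(\frac{\zeta D}{\varepsilon R}\Big)^2\Big\}.$$
Since $\zeta t_0/(2D)=\zeta D/(64\varepsilon R)$, small $c_0$ ensures
$$\theta\le\max\Big\{\frac1{\sqrt{8R}},\ \frac{\zeta t_0}{2D}\Big\}.\tag{5}$$

If $p_K\le1/(8R)$, the round is short by Lemma A.3. Otherwise $\theta^2>1/(8R)$ and $t>t_0$, so (5) gives $\theta\le\zeta t_0/(2D)$. Consequently $\tilde n_k\ge D/2$ whenever $\eta(k-1)\ge t_0/2$, which includes $k=K$. For the other $k$ we have $p_k\le\mu(t_0/2+\eta)\le1/2$ and $\tilde n_k\ge0$. The round is therefore long.

### B.3 Proof of Theorem 3.1

Append a coordinate $w$ with objective $Hw^2/2$, started at $D/2$. The total dimension is at most four, and the initial distance is less than $D$.

If $\eta>4/H$ is constant, then $|w|$ never decreases and every iterate has error at least $HD^2/8$. This proves (b).

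For (a), the statistical case is Lemma B.1. In the other cases, averaging preserves the starting conditions of Lemmas A.2 and A.3. Induction over short and long rounds gives
$$-\mathbb Ev^{(r,0)}\ge\Big(1-\frac1{8R}\Big)^rn_*\ge\frac{n_*}2,\qquad-\mathbb E\bar v^{(r,k)}\ge\frac{n_*}4.$$
Every output thus has $\mathbb E\hat v\le-n_*/4$. By Jensen's inequality, its expected error is at least $\frac\mu2(n_*/4)^2\ge c\mathcal R$. ∎

### B.4 Proof of Theorem 3.2

If the statistical term equals $T$ or is at least $HD^2/R$, Lemma B.1 suffices. Otherwise it is enough to prove error at least $c\min\{\varepsilon,HD^2/R\}$.

**The instance.** Take the instance of Section B.2. Append three noiseless quadratic coordinates with curvatures $H$, $H/4$ and $\mu_1=H/(32R)$, each started at $D/4$.

In Case 2, also append copies $y\mapsto f(2^{-i}y;\xi)$ of the cone instance for $1\le i\le\lceil\log_4K\rceil$, each started at $0$. The copies satisfy the same derivative bounds. They multiply the total noise or heterogeneity by at most $\sqrt{4/3}$, so Assumptions 1–3 still hold.

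The claim is clear for $r=0$, so let $r\ge1$.

**Step 1: reduction to $\eta\le4/H$ and $\beta<4$.** A quadratic coordinate of curvature $\gamma$ is multiplied by $1-\beta P(\gamma)$ in each round. The error is therefore at least $HD^2/128$ unless
$$0<\beta P(H)<2\qquad\text{and}\qquad0<\beta P(H/4)<2.\tag{6}$$
Assume (6). If $\beta P(\mu_1)\le1/(2R)$, the third coordinate stays at least $D/8$ and contributes error $cHD^2/R$. This happens in both of the following situations.

*Suppose $\eta>4/H$.* By (6), $K$ is odd. With $z=3\eta H/4>3$, we have $P(H)\ge z^K$ and $\eta\mu_1=z/(24R)$. If $\eta\mu_1\le1$, then $P(\mu_1)\le K\eta\mu_1\le z^K/(24R)$. If $\eta\mu_1>1$, then
$$P(\mu_1)=1+(\eta\mu_1-1)^K\le(\eta\mu_1)^K\le z^K/(24R).$$
Either way, $\beta P(\mu_1)\le1/(12R)$.

*Suppose $\eta\le4/H$ and $\beta\ge4$.* We have $P(H/4)\ge1-e^{-tH/4}\ge\frac12\min\{1,tH/4\}$. So (6) forces $\beta tH<16$, and $\beta P(\mu_1)\le\beta t\mu_1\le1/(2R)$.

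We may now assume (6), $\eta\le4/H$ and $\beta<4$. Write $n^{(r)}=-\mathbb Ev^{(r,0)}$.

**Step 2: preserved conditions.** The server update preserves $u=0$ in the heterogeneous instances. On the cone, Lemma A.2(a) gives $v^{(r+1,0)}\le(1-\beta P(\mu))v^{(r,0)}$. Hence $v\le0$ is preserved whenever $\beta P(2\mu)\le1$, which includes all short rounds.

**Step 3: short rounds.** Here $n^{(r+1)}\ge(1-\frac1{2R})n^{(r)}$, so $n^{(r)}\ge D/4$.

**Step 4: long rounds on the quadratic instance.** By Lemma A.3,
$$n^{(r+1)}-\tilde n_K=(1-\beta p_K)(n^{(r)}-\tilde n_K).$$
Here $0\le\beta p_K\le\beta P(H/4)<2$ and $\tilde n_K\ge D/2=n^{(0)}$. Thus $|n^{(r)}-\tilde n_K|\le\tilde n_K-D/2$, which gives $n^{(r)}\ge D/2$.

**Step 5: long rounds on the cone.** Let $P=P(2\mu)$. If $\beta P\le1$, Lemma A.2(c) gives
$$n^{(r+1)}\ge(1-\beta P)n^{(r)}+\beta Pn_*,\tag{7}$$
and so $n^{(r)}\ge n_*$.

If $\beta P>1$, then $\beta>1$ and $2\mu t\ge P>1/4$. Also $t\le4K/H\le K/(8\mu)$. Hence some copy $i$ satisfies
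$$\frac1{32\mu}<4^{-i}t\le\frac1{8\mu}.$$
In the variable $2^{-i}y$, this copy evolves exactly as the cone instance with step size $4^{-i}\eta$. Its rounds are long, and its value $P'$ of $P(2\mu)$ lies in $[1-e^{-1/16},1/4]$. Therefore $1/17\le\beta P'\le1$. Applying (7) to this copy, from initial value $0$, gives $n^{(r)}\ge n_*/17$ in the rescaled variable for all $r\ge1$.

In each of Steps 3–5, Jensen's inequality gives expected error at least $c\mu D^2=c\varepsilon$. ∎

## Appendix C. Proof of Theorem 4.1 and Corollary 4.2: Upper Bounds

Let $\eta\le1/(2H)$. Fix a round, condition on its starting point $x$, and drop the round index. Write
$$\rho=\|x-x^\star\|,\qquad\Delta(y)=F(y)-F(x^\star),\qquad s_0=\sigma/\sqrt K.$$
Integrating the Hessians in Assumption 2 along a segment gives, for all $y$,
$$\big(\operatorname{avg}_m\|\nabla F_m(y)-\nabla F(y)\|^2\big)^{1/2}\le\zeta+\tau\|y-x^\star\|.\tag{8}$$

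### C.1 Trajectory Estimates

Let $z_m^k$ and $y^k$ be the gradient descent iterates from $x$ on $F_m$ and on $F$. Put $W_k=\operatorname{avg}_m\|x_m^k-y^k\|^2$. We use repeatedly that a gradient step on a convex $H$-smooth function is nonexpansive.

The bias estimate below is that of Glasgow et al. (2022), and the fourth-moment estimate follows Yuan and Ma (2020). We prove both in the form needed here.

**Lemma C.1.** For $k\le K$:

(a) $\mathbb E\|x_m^k-z_m^k\|^2\le t^2s_0^2$.

(b) $\operatorname{avg}_m\|z_m^k-y^k\|^2\le t^2(\zeta+\tau\rho)^2$ and $\mathbb EW_k\le t^2(s+\tau\rho)^2$.

(c) If $Q<\infty$, then $\|\mathbb Ex_m^k-z_m^k\|\le Qt^3s_0^2$ and $(\mathbb EW_k^2)^{1/2}\le2t^2(s+\tau\rho)^2$.

*Proof.* Let $d_k=x_m^k-z_m^k$. Then $d_{k+1}=d'+w$, where $d'$ is determined by the past, $\|d'\|\le\|d_k\|$, and $w$ is conditionally centered with variance at most $\eta^2\sigma^2$. So $\mathbb E\|d_k\|^2\le k\eta^2\sigma^2$, which proves (a).

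Next, $\|y^k-x^\star\|\le\rho$ and
$$\|z_m^{k+1}-y^{k+1}\|\le\|z_m^k-y^k\|+\eta\|\nabla F_m(y^k)-\nabla F(y^k)\|.$$
Minkowski's inequality, (8) and (a) give (b).

For (c), Taylor expansion at $z_m^k$ and $\|I-\eta\nabla^2F_m\|\le1$ give
$$\|\mathbb Ed_{k+1}\|\le\|\mathbb Ed_k\|+\tfrac12\eta Q\,\mathbb E\|d_k\|^2.$$
Summing proves the bias bound. Expanding the fourth power and using $4\|d'\|\|w\|^3\le2\|d'\|^2\|w\|^2+2\|w\|^4$ gives
$$\mathbb E\|d_{k+1}\|^4\le\mathbb E\|d_k\|^4+8\eta^2\sigma^2\,\mathbb E\|d_k\|^2+3\eta^4\sigma^4.$$
Thus $\mathbb E\|d_k\|^4\le4t^4s_0^4$. By Minkowski's and Jensen's inequalities, the $L^4$ norm of $\sqrt{W_k}$ is at most $\sqrt2\,ts_0+t(\zeta+\tau\rho)$. ∎

**Lemma C.2.** Let $\varphi$ be convex and $H$-smooth. Let $y'=y-\eta(\nabla\varphi(y)+b+w)$, where $y,b$ are fixed and $\mathbb Ew=0$. Then
$$\mathbb E\|y'-x^\star\|^2\le\|y-x^\star\|^2-2\eta\,\mathbb E[\varphi(y')-\varphi(x^\star)]-2\eta\,\mathbb E\langle b,y'-x^\star\rangle+2\eta^2\,\mathbb E\|w\|^2.$$

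*Proof.* Start from the identity
$$\|y'-x^\star\|^2=\|y-x^\star\|^2-2\eta\langle\nabla\varphi(y)+b+w,\,y'-x^\star\rangle-\|y'-y\|^2.$$
Convexity and smoothness give
$$\langle\nabla\varphi(y),y'-x^\star\rangle\ge\varphi(y')-\varphi(x^\star)-\tfrac H2\|y'-y\|^2.\tag{9}$$
Also,
$$-2\eta\,\mathbb E\langle w,y'-x^\star\rangle=-2\eta\,\mathbb E\langle w,y'-y\rangle\le2\eta^2\,\mathbb E\|w\|^2+\tfrac12\mathbb E\|y'-y\|^2.$$
The total coefficient of $\mathbb E\|y'-y\|^2$ is $\eta H-\frac12\le0$. ∎

### C.2 Progress in One Round

Let $x^+=\bar x^K$ and $\Gamma=\frac1K\sum_{k=1}^K\mathbb E\Delta(\bar x^k)$.

**Lemma C.3.** Suppose $t^2s_0^2/M\le D^2/R$. Then
$$\mathbb E\|x^+-x^\star\|^2\le\rho^2-tG+\frac CR(\rho^2+D^2)\tag{10}$$
holds in each of the following cases.

(i) $G=\Gamma$, if $t^2\tau^2\le1/R$ and $t^2s^2\le D^2/R$.

(ii) $G=\Delta(x)$, if $tH\le1/8$ and $Ht^3s^2\le D^2/R$.

(iii) $G=\Delta(x)$, if $Q<\infty$, $Qt^3s^2\le D/R$, $tH\le1/8$ and $Ht^3\zeta^2\le D^2/R$.

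(iv) $G=\Gamma$, if $Q<\infty$, $Qt^3s^2\le D/R$, $t^2\tau^2\le1/R$ and $\tau\zeta t^2\le D/R$.

Cases (i) and (ii) correspond to the rates of Patel et al. (2026) and Koloskova et al. (2020). We need their one-round forms to prove (iii) and (iv).

*Proof of (i).* Apply Lemma C.2 to each client with $\varphi=F_m$ and $b=0$. Summing over steps and averaging over clients gives
$$\mathbb E\|x^+-x^\star\|^2\le\rho^2-2\eta\sum_{k=1}^K\mathbb E\big[\operatorname{avg}_mF_m(x_m^k)-F(x^\star)\big]+2t^2s_0^2.$$
Let $V_k=\operatorname{avg}_m\|x_m^k-\bar x^k\|^2$, so that $W_k=V_k+\|\bar x^k-y^k\|^2$. By convexity and (8),
$$\begin{aligned}F(\bar x^k)-\operatorname{avg}_mF_m(x_m^k)&\le\operatorname{avg}_m\langle\nabla F_m(\bar x^k)-\nabla F(\bar x^k),\,\bar x^k-x_m^k\rangle\\&\le\big(\zeta+\tau\rho+\tau\|\bar x^k-y^k\|\big)\sqrt{V_k}\\&\le(\zeta+\tau\rho)\sqrt{W_k}+\tfrac\tau2W_k.\end{aligned}$$
If $t\tau\le1$, Lemma C.1(b) bounds the expectation by $\frac32t(s+\tau\rho)^2$. So, assuming only $t\tau\le1$,
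$$\mathbb E\|x^+-x^\star\|^2\le\rho^2-2t\Gamma+5t^2(s+\tau\rho)^2.\tag{11}$$
This implies (i).

*Proof of (ii).* Write $\mathbb Ex^+=x-tg$, where $g$ is the average of $\mathbb E\nabla F_m(x_m^k)$ over $m$ and $0\le k<K$. Let $X$ be the same average of $\mathbb E\|x_m^k-x\|^2$. By (9) and smoothness,
$$\langle g,x-x^\star\rangle\ge\Delta(x)-\tfrac H2X,\qquad\|g\|^2\le4H\Delta(x)+2H^2X.$$
Nonexpansiveness gives $\|z_m^k-x\|\le t\|\nabla F_m(x)\|$. Convexity and smoothness give $\operatorname{avg}_m\|\nabla F_m(x)-\nabla F_m(x^\star)\|^2\le2H\Delta(x)$. With Lemma C.1(a), these yield
$$X\le t^2\big(s+\sqrt{2H\Delta(x)}\big)^2\le2t^2s^2+4t^2H\Delta(x).$$
Since $tH\le1/8$,
$$\|\mathbb Ex^+-x^\star\|^2\le\rho^2-\tfrac32t\Delta(x)+\tfrac54tHX\le\rho^2-t\Delta(x)+3Ht^3s^2.\tag{12}$$
The clients are independent given $x$, so
$$\mathbb E\|x^+-\mathbb Ex^+\|^2\le t^2s_0^2/M\le D^2/R.\tag{13}$$
Adding (12) and (13) proves (ii).

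*Proof of (iii).* Let $\bar z=\operatorname{avg}_mz_m^K$. Inequality (12), applied with exact gradients, gives
$$\|\bar z-x^\star\|^2\le\rho^2-t\Delta(x)+3Ht^3\zeta^2.$$
By Lemma C.1(c), $\|\mathbb Ex^+-\bar z\|\le D/R$. Hence
$$\|\mathbb Ex^+-x^\star\|^2\le\Big(1+\frac1R\Big)\|\bar z-x^\star\|^2+(1+R)\frac{D^2}{R^2}.$$
Adding (13) proves (iii).

*Proof of (iv).* If $\tau\rho\ge s$, the last term of (11) is at most $20\rho^2/R$ and we are done. Assume $\tau\rho<s$.

Define
$$b_k=\operatorname{avg}_m\nabla F_m(x_m^k)-\nabla F(\bar x^k),\qquad B_m=\nabla^2F_m(y^k)-\nabla^2F(y^k).$$
The matrices $B_m$ are deterministic given $x$. Taylor expansion at $y^k$ gives
$$b_k=\operatorname{avg}_mB_m(x_m^k-y^k)+h_k,\qquad\|h_k\|\le\tfrac Q2W_k+\tfrac Q2\|\bar x^k-y^k\|^2\le QW_k.$$
Split
$$x_m^k-y^k=(x_m^k-\mathbb Ex_m^k)+(\mathbb Ex_m^k-z_m^k)+(z_m^k-y^k).$$
The first summands are centered and independent across clients. Lemma C.1 and Cauchy–Schwarz therefore give
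$$t\big(\mathbb E\|b_k\|^2\big)^{1/2}\le t\tau\Big(\frac{ts_0}{\sqrt M}+Qt^3s_0^2+t(\zeta+\tau\rho)\Big)+8Qt^3s^2\le\frac{11D+\rho}R.$$

Apply Lemma C.2 conditionally to each step of $\bar x^k$, with $\varphi=F$, $b=b_k$ and noise variance at most $\sigma^2/M$. Let $A^2=\max_{k\le K}\mathbb E\|\bar x^k-x^\star\|^2$. For every $k\le K$,
$$\mathbb E\|\bar x^k-x^\star\|^2+2\eta\sum_{i=1}^k\mathbb E\Delta(\bar x^i)\le\rho^2+\frac{2(11D+\rho)A+2D^2}R.$$
In particular $A^2\le\rho^2+2(11D+\rho)A+2D^2$, so $A\le24D+3\rho$. Substituting this bound at $k=K$ proves (iv). ∎

### C.3 Finishing the Proof of Theorem 4.1

If $\mathcal R=HD^2$, output $x^{(0,0)}$. Otherwise $\mathcal R$ is the sum of the four terms in (1), and $t=D^2/(8R\mathcal R)$. The statistical term ensures $t^2s_0^2/M\le D^2/R$.

Put $\varepsilon_s=sD/\sqrt R$, $\varepsilon_H=HD^2/R$ and $\varepsilon_Q=QD^3/R$, so that
$$\mathcal E_{\rm curv}=\big(\varepsilon_s^2\min\{\varepsilon_s,\varepsilon_H,\varepsilon_Q\}\big)^{1/3}.$$
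Substituting the value of $t$ gives the following implications.

| If $\mathcal R$ is at least | then |
|---|---|
| $\varepsilon_s$ | $t^2s^2\le D^2/R$ |
| $\varepsilon_H$ | $tH\le1/8$ |
| $(\varepsilon_s^2\varepsilon_H)^{1/3}$ | $Ht^3s^2\le D^2/R$ |
| $(\varepsilon_s^2\varepsilon_Q)^{1/3}$ | $Qt^3s^2\le D/R$ |
| the first branch of $\mathcal E_{\rm het}$ | $t^2\tau^2\le1/R$ and $\tau\zeta t^2\le D/R$ |
| the second branch of $\mathcal E_{\rm het}$ | $tH\le1/8$ and $Ht^3\zeta^2\le D^2/R$ |

One case of Lemma C.3 always applies.

- Suppose $\varepsilon_Q<\min\{\varepsilon_s,\varepsilon_H\}$. Then $Q<\infty$ and $\mathcal R\ge(\varepsilon_s^2\varepsilon_Q)^{1/3}$. Case (iv) applies if the first branch attains $\mathcal E_{\rm het}$, and case (iii) applies otherwise.
- Suppose $\varepsilon_Q\ge\min\{\varepsilon_s,\varepsilon_H\}$ and $\mathcal R\ge\varepsilon_H$. Then $(\varepsilon_s^2\varepsilon_H)^{1/3}\le\max\{\mathcal E_{\rm curv},\varepsilon_H\}\le\mathcal R$, so case (ii) applies.
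- Suppose $\varepsilon_Q\ge\min\{\varepsilon_s,\varepsilon_H\}$ and $\mathcal R<\varepsilon_H$. Then $\mathcal E_{\rm curv}=\varepsilon_s$ and the first branch attains $\mathcal E_{\rm het}$, so case (i) applies.

The case depends only on the parameters, so it is the same in every round. Let $G_r\ge0$ be the quantity $G$ in round $r$, and let $A_r=\mathbb E\|x^{(r,0)}-x^\star\|^2+D^2$. By (10),
$$A_{r+1}\le(1+C/R)A_r-t\,\mathbb EG_r.$$
Hence $A_r\le2e^CD^2$ for all $r\le R$. Summing over rounds gives, for an absolute constant $C'$,
$$\frac1R\sum_{r<R}\mathbb EG_r\le\frac{C'D^2}{tR}=8C'\mathcal R.$$
In cases (i) and (iv), output the uniform average of $\bar x^{(r,k)}$ over $r<R$ and $1\le k\le K$. In cases (ii) and (iii), output the uniform average of $x^{(r,0)}$ over $r<R$. Convexity of $F$ completes the proof. ∎

### C.4 Proof of Corollary 4.2

Part (a) combines Theorems 3.1 and 4.1.

For part (b), the instance of Theorem 3.1 at $\tau=0$ has constant differences $\nabla F_m-\nabla F$, so it satisfies the uniform condition. In the other direction, the proof of Theorem 4.1 for $Q=\infty$ uses only cases (i) and (ii). These use Assumption 2 only through (8), and the uniform condition is exactly (8) with $\tau=0$. ∎
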